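# The Complexity of Testing Homogeneity of Simple Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a weighted voting system a proposal passes when the weights of its supporters reach a quota. The system is homogeneous if weights and quota can be chosen anew, without changing any outcome, so that every minimal winning coalition meets the quota exactly. Freixas, Molinero, Olsen and Serna classified the complexity of testing properties of simple games, and left open homogeneity for games given by integer weights. We solve this problem for $n$ players with $O(n^2)$ arithmetic operations, and we then reduce it to $(\min,+)$-convolution with no loss in the exponent. With the convolution algorithms announced in 2026, this gives deterministic time $O(n^{1.84})$, up to a factor polynomial in the bit length of the weights. Conversely, the problem is at least as hard as 0/1 knapsack with $O(n)$ items and capacity $O(n)$. Finally, we show that a game known to be homogeneous can be identified by asking whether $O(n^2)$ coalitions win, which is optimal for deterministic algorithms, and that testing homogeneity is co-NP-complete for intersections of two weighted games.

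## 1 Introduction

A simple game records which groups of voters can pass a proposal. Parliaments and shareholder meetings usually specify these groups through weights and a quota. The weights may say little about the rule itself: a parliament with parties of 49, 48 and 3 seats and quota 51 is just majority voting among three equals. Homogeneous games, introduced by von Neumann and Morgenstern [11], are those admitting weights under which no minimal winning coalition has any surplus. The parliament above is homogeneous, although its seat numbers do not show it.

Freixas, Molinero, Olsen and Serna [8] classified the complexity of seven properties of simple games under five representations. Seven entries of their Table 2 were left open, six of them for games given by their minimal winning or maximal losing coalitions. Polyméris and Riquelme [14] proved that IsHomogeneous and IsMajority are polynomial for the first of these forms, and the second follows by the dualization algorithm of Peled and Simeone [13]. IsDecisive amounts to monotone duality. It is quasi-polynomial [14] and, under the Exponential Time Hypothesis, not polynomial [10]. This paper concerns the seventh entry: IsHomogeneous for a game given by an arbitrary integer realization $(q;w)$. All the other problems in that column of the table are co-NP-complete.

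Much is known about the structure of homogeneous games. Ostmann [12] proved that they have a unique minimal integer realization. Rosenmüller [15] computes it from a realization that is already homogeneous. Sudhölter [16] gave an algorithm that maps a game with ordered players to a homogeneous game, and returns the same game if it was homogeneous. The closest algorithmic work is that of Bolus [3]. As we recall it, he showed that homogeneous games have ordered decision diagrams of size $O(n^2)$ and also studied homogeneity tests on such diagrams. We could not consult the full text. Membership in P can be derived from these ingredients and may already appear there, so we claim no priority for it. These diagrams have quadratic size even for simple majority, so a subquadratic algorithm cannot build them.

Our first objective, and our main result, is to go below the quadratic bound. We prove that every exponent achievable for $(\min,+)$-convolution is achievable for IsHomogeneous (Theorem 2). Alman and Vassilevska Williams [2] recently showed that exponents below 2 are achievable.

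The second objective is to explain why convolution appears. We reduce 0/1 knapsack to IsHomogeneous (Theorem 3). Knapsack is in turn closely tied to convolution [6].

The third objective is to remove the dependence on the representation. We identify any homogeneous game with $4n^2$ queries, without knowing any weights or any order of the players (Theorem 4). For comparison, general weighted games with integer weights at most $t$ are learned with $n^{O(t)}$ queries [1], while homogeneous games may need exponentially large weights.

Table 1 collects the results. Here $b$ is the largest bit length of a weight, and $\tilde O$ hides polylogarithmic factors. For games given by weights, time counts arithmetic operations and comparisons on integers of $O(b+\log n)$ bits.

| Input | Task | Result |
|---|---|---|
| $(q;w)$ | IsHomogeneous | $O(n^2)$ |
| $(q;w)$ | IsHomogeneous | $\tilde O(n^\alpha b^\theta)$, if convolution has this bound |
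| $(q;w)$ with multiplicities in binary | IsHomogeneous | co-NP-hard |
| Intersection of two weighted games, or formula | IsHomogeneous | co-NP-complete |
| Oracle for a homogeneous game | Minimum integer realization | $\Theta(n^2)$ deterministic queries |

**Table 1.** Complexity of problems on homogeneous games.

For the complexity classes and the NP-complete problems that we use, see [9].

## 2 Describing homogeneous games

We first fix the terminology. A *simple game* $\Gamma=(N,W)$ has players $N=\{1,\dots,n\}$ and a family $W$ of *winning* coalitions that is closed under supersets, with $N\in W$ and $\emptyset\notin W$. The other coalitions are *losing*. We write $w(S)=\sum_{i\in S}w_i$.

**Definition 1.** *A* realization *of $\Gamma$ is a pair $(q;w)$, with $w\ge0$, such that $S$ wins iff $w(S)\ge q$. It is* homogeneous *if $w(S)=q$ for every minimal winning coalition $S$. A game is* weighted *if it has a realization, and* homogeneous *if it has a homogeneous one.*

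Nonnegativity is no restriction. Only null players can have negative weight, and all null players can be given weight zero.

This section recasts the theory of [12,15,16], with its "sums" and "steps", in the form that our algorithms need. We include full proofs.

**Definition 2.** *A* scheme *is a partition of $N$ into* blocks *$B_1,\dots,B_{t+1}$, where $t\ge1$ and only $B_{t+1}$ may be empty, together with an index $u(i)\in\{s+1,\dots,t+1\}$ for every $s\le t$ and $i\in B_s$. Each of $2,\dots,t$ must occur as some $u(i)$.*

*Put $R_s=B_{s+1}\cup\dots\cup B_{t+1}$. A vector $v\ge0$* fits *the scheme if, for all $s\le t$ and $i\in B_s$,*

$$
\begin{aligned}
v_i&=v(B_{s+1})+\dots+v(B_{u(i)}) &&\text{when } u(i)\le t,\\
v_i&>v(R_s) &&\text{when } u(i)=t+1.
\end{aligned}
$$

Every scheme has a *canonical* fitting vector $m$. Put $m_i=0$ on $B_{t+1}$ and, by convention, $M_{t+1}=1$. For $s=t,\dots,1$ put

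$$m_i=M_{s+1}+\dots+M_{u(i)}\quad(i\in B_s),\qquad M_s=m(B_s).$$

We write $\lambda=M_1$. Observe that $M_1\ge\dots\ge M_{t+1}=1$.

Let $K$ be a nonempty set of fitting vectors, and let $V_s$ be the function $v\mapsto v(B_s)$ on $K$. For $0\le s\le t$, let $\mathcal X_s$ consist of the following functions on $K$:

- the sums $V_{s+1}+\dots+V_u$ with $s\le u\le t$, including the empty sum $0$;
- all functions $\rho$ such that $\rho(v)>v(R_s)$ for every $v\in K$.

Directly from this definition,

$$\mathcal X_{s-1}=\{0\}\cup(V_s+\mathcal X_s)\qquad(1\le s\le t).\tag{1}$$

The same recursion is familiar from Arf numerical semigroups.

**Lemma 1.** *Each $\mathcal X_s$ is closed under addition, and $\mathcal X_0\subseteq\dots\subseteq\mathcal X_t$. For $1\le s\le t$ and $T\subseteq B_s$, the function $v\mapsto v(T)$ belongs to $\mathcal X_s$.*

*Proof.* The set $\mathcal X_t$ is closed under addition because $v(R_t)\ge0$. Assume that $\mathcal X_s$ is closed, with $s\ge1$. By Definition 2 it contains $v\mapsto v_i$ for every $i\in B_s$. Hence it contains $v\mapsto v(T)$ for all $T\subseteq B_s$, and in particular $V_s$. Now (1) gives $\mathcal X_{s-1}\subseteq\mathcal X_s$. It also gives that $\mathcal X_{s-1}$ is closed, since $(V_s+\rho)+(V_s+\rho')=V_s+(V_s+\rho+\rho')$. □

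**Lemma 2.** *The pairs $(v(B_1);v)$, where $v$ fits a given scheme, are homogeneous realizations of one and the same game.*

*Proof.* Let $K$ be the set of all fitting vectors. For a coalition $S$, put

$$\rho_s(v)=v(B_1)-v\bigl(S\cap(B_1\cup\dots\cup B_s)\bigr).$$

Then $\rho_0=V_1\in\mathcal X_0$, and $\rho_s(v)=(\rho_{s-1}-V_s)(v)+v(B_s\setminus S)$. By (1) and Lemma 1, $\rho_{s-1}\in\mathcal X_{s-1}\setminus\{0\}$ implies $\rho_s\in\mathcal X_s$. Thus one of the following holds.

- Some $\rho_s$ is the zero function. Then $S$ has a subset whose weight is exactly $v(B_1)$ for every $v\in K$.
- We have $\rho_t\in\mathcal X_t\setminus\{0\}$. Then $\rho_t(v)>v(B_{t+1})$, and so $v(S)<v(B_1)$, for every $v\in K$.

Therefore the status of $S$ does not depend on $v$, and minimal winning coalitions weigh exactly $v(B_1)$. □

We call this game the *game of the scheme*.

**Lemma 3.** *(a) For $1\le s\le t$ there is a coalition $A_s$ with $B_s\subseteq A_s\subseteq B_1\cup\dots\cup B_s$ and $m(A_s)=\lambda$.*

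*(b) For $0\le s\le t$, every integer between $0$ and $m(R_s)$ equals $m(Z)$ for some $Z\subseteq R_s\setminus B_{t+1}$.*

*Proof.* (a) Take $A_1=B_1$. For $2\le u\le t$, choose $s<u$ and $i\in B_s$ with $u(i)=u$, and take $A_u=(A_s\setminus\{i\})\cup B_{s+1}\cup\dots\cup B_u$.

(b) Add the players one at a time, from $B_t$ back to $B_{s+1}$. Each weighs at most one more than the total weight added before. Hence the subset sums always form an interval of integers. □

The next lemma reduces the comparison of a weighted game with the game of a scheme to two levels of $m$. Its last assertion recovers Ostmann's minimal realization.

**Lemma 4.** *An integer pair $(q;w)$ with $w\ge0$ realizes the game of a scheme iff*

*(i) $w(S)\ge q$ whenever $m(S)=\lambda$, and*

*(ii) $w(S)<q$ whenever $m(S)=\lambda-1$.*

*In that case $w\ge m$ and $q\ge\lambda$. Thus $(\lambda;m)$ is the minimum integer realization.*

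*Proof.* The conditions are clearly necessary, so assume that they hold. A coalition with $m(S)\ge\lambda$ contains one of $m$-weight exactly $\lambda$, by Lemma 2, and so $w(S)\ge q$.

For $s\le t$ and $i\in B_s$, use Lemma 3(b) to choose $Z_i\subseteq R_s\setminus B_{t+1}$ with $m(Z_i)=m_i-1$. Applying (i) to $A_s$ and (ii) to $(A_s\setminus\{i\})\cup Z_i$, we get $w(Z_i)<w_i$.

Now let $m(S)<\lambda-1$. Take the largest $s\le t$ with $B_s\not\subseteq S$, and a player $i\in B_s\setminus S$. Then $Z_i\subseteq S$. Replacing $Z_i$ by $i$ increases $m(S)$ by exactly one and also increases $w(S)$. Repeating this we reach $m$-weight $\lambda-1$, so $w(S)<q$ by (ii). Hence $(q;w)$ realizes the game.

Finally, downward induction on the blocks gives $w_i\ge w(Z_i)+1\ge m(Z_i)+1=m_i$. By Lemma 3(b) some $S$ has $m(S)=\lambda-1$, and then $q\ge w(S)+1\ge\lambda$. □

We now show how to find the scheme of a game. Fix a realization $(\kappa;v)$ of $\Gamma$; the words "heavy" and "light" refer to $v$. A pair $(P,R)$ of disjoint coalitions is *legal* if $P$ loses, $P\cup R$ wins, and every player of $P$ is at least as heavy as every player of $R$.

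For a legal pair, let $k(P,R)$ be the least $k$ such that $P$ wins together with $k$ heaviest players of $R$. A *top* for $(P,R)$ is a set $Z$ of $k(P,R)$ heaviest players of $R$, with ties broken arbitrarily. Equivalently, $Z$ is a set of heaviest players of $R$ such that $P\cup Z$ is minimal winning.

**Procedure Scheme.**

1. Let $A_1=B_1$ be a top for $(\emptyset,N)$, and set $s=1$.
2. Put $R_s=N\setminus(B_1\cup\dots\cup B_s)$ and $e_s=n-|R_s|$. For each $i\in B_s$, put $r(i)=\infty$ if $(A_s\setminus\{i\})\cup R_s$ loses, and $r(i)=e_s+k(A_s\setminus\{i\},R_s)$ otherwise.
3. If no player of $B_1\cup\dots\cup B_s$ has $e_s<r(i)<\infty$, go to step 4. Otherwise choose such a player with least $r(i)$, say $i\in B_h$, and put $P=(A_h\setminus\{i\})\cup B_{h+1}\cup\dots\cup B_s$. Let $B_{s+1}$ be a top for $(P,R_s)$, put $A_{s+1}=P\cup B_{s+1}$, increase $s$ and go to step 2.
4. Put $t=s$ and $B_{t+1}=R_t$. Define $u(i)$ by $e_{u(i)}=r(i)$ if $r(i)$ is finite, and put $u(i)=t+1$ otherwise.

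**Lemma 5.** *The procedure returns a scheme, using at most $2n$ tops and $n$ further tests of coalitions. If $(\kappa;v)$ is homogeneous, then $v$ fits this scheme and $\Gamma$ is its game.*

*Proof.* We maintain three invariants:

- weights do not increase from one set to the next in $B_1,\dots,B_s,R_s$;
- $A_s$ is minimal winning and $B_s\subseteq A_s\subseteq B_1\cup\dots\cup B_s$;
- every value $r(i)\le e_s$ is one of $e_1,\dots,e_s$.

The first two show that the pairs used in step 2 are legal. In step 3, $B_{h+1}\cup\dots\cup B_s$ consists of $e_s-e_h<r(i)-e_h$ heaviest players of $R_h$. Hence $(P,R_s)$ is legal and $k(P,R_s)=r(i)-e_s$, that is, $e_{s+1}=r(i)$. As $r(i)$ was least, the invariants are preserved. It follows that $u$ is well defined and takes each of the values $2,\dots,t$. We use one top for each of $B_1,\dots,B_t$, and at most one top and one test per player.

Suppose that $(\kappa;v)$ is homogeneous. Then $v(A_s)=\kappa$ for all $s$. Let $i\in B_s$. If $r(i)=\infty$, then $\kappa-v_i+v(R_s)<\kappa$. Otherwise $B_{s+1}\cup\dots\cup B_{u(i)}$ is a top for $(A_s\setminus\{i\},R_s)$, so its weight is $\kappa-(\kappa-v_i)=v_i$. Thus $v$ fits and $\kappa=v(B_1)$, and Lemma 2 applies. □

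## 3 Problems on weighted games

The problem left open in [8] is the following.

> Name: IsHomogeneous
> Input: Integers $(q;w)$ realizing a game $\Gamma$.
> Question: Does $\Gamma$ have some homogeneous realization?

### 3.1 Recognizing homogeneous games in quadratic time

Fix a scheme. Take $K=\{m\}$ in Lemma 1, so that functions on $K$ are just numbers, and let $X_s$ be the set of integers in $\mathcal X_s$. These sets are closed under addition and increase with $s$.

Put $\tau_s=M_{s+1}+\dots+M_{t+1}$. The elements of $X_s$ up to $\tau_s$ form the set

$$Y_s=\{0,\ M_{s+1},\ M_{s+1}+M_{s+2},\ \dots,\ \tau_s\}.$$

Put also $y_u=M_2+\dots+M_u$, with $y_1=0$. Then $y_s+Y_s=\{y_s,\dots,y_{t+1}\}$.

For a cost vector $\gamma\in\mathbb Z^N$, define

$$F_\gamma(y)=\min\{\gamma(T):T\subseteq N\setminus B_{t+1},\ m(T)=y\}.$$

Since $m(N)-\lambda=y_t$, taking complements turns the conditions of Lemma 4 into

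$$w(B_{t+1})-F_{-w}(y_t)\ \le\ w(N)-q\ <\ F_w(y_{t+1}).\tag{2}$$

These are knapsack problems whose capacities may be exponential in $n$. We show that only the $t+1$ partial sums $y_1,\dots,y_{t+1}$ matter.

A *stage* is a union $I=B_s\cup\dots\cup B_{s'}$, with $1\le s\le s'\le t$, such that $m_i\in X_s$ for all $i\in I$. In particular, each of $B_1,\dots,B_t$ is a stage. For $J\subseteq I$ and $f,g:Y_s\to\mathbb Z\cup\{\infty\}$, define on $Y_s$

$$g_J(z)=\min\{\gamma(T):T\subseteq J,\ m(T)=z\},\qquad (f\otimes g)(z)=\min_{x+y=z}\bigl(f(x)+g(y)\bigr).$$

All subset sums of $I$ lie in $X_s$. Therefore $g_{J\cup J'}=g_J\otimes g_{J'}$ for disjoint $J,J'\subseteq I$.

Given a partition of $N\setminus B_{t+1}$ into stages, we perform the following *sweep*. Start with a table $\Phi$ on $\{y_1,\dots,y_{t+1}\}$ that is $0$ at $y_1$ and $\infty$ elsewhere. For each stage $I=B_s\cup\dots\cup B_{s'}$, in order:

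- overwrite the function $f(x)=\Phi(y_s+x)$, $x\in Y_s$, by $f\otimes g_I$;
- then record the number $\Phi(y_{s'})+\gamma(B_{s'+1}\cup\dots\cup B_t)$.

**Lemma 6.** *The least recorded number is $F_\gamma(y_t)$, and the final value of $\Phi(y_{t+1})$ is $F_\gamma(y_{t+1})$.*

*Proof.* Every finite entry $\Phi(y)$ is the cost of a set of processed players with $m$-weight $y$. Every finite recorded number is therefore the cost of a set with $m$-weight $y_t$. So neither output is too small.

Conversely, let $T\subseteq N\setminus B_{t+1}$ have $m(T)\in\{y_t,y_{t+1}\}$. Consider a stage $I=B_s\cup\dots\cup B_{s'}$, and let $T'$ be the part of $T$ in earlier stages. Suppose that $m(T')\in y_s+Y_s$ and that $\Phi(m(T'))\le\gamma(T')$ before $I$ is processed. This is true for the first stage.

Put $T''=T'\cup(T\cap I)$. Since $X_s$ is closed under addition and $m(T'')\le y_{t+1}$, we have $m(T'')\in y_s+Y_s$. After the update, $\Phi(m(T''))\le\gamma(T'')$. The later blocks weigh $y_t-y_{s'}$ in total, so $m(T'')\ge y_{s'}$. There are two cases.

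- $m(T'')=y_{s'}$. Then $m(T)=y_t$ and $T$ contains $B_{s'+1},\dots,B_t$. The number now recorded is at most $\gamma(T)$.
- $m(T'')\in\{y_{s'+1},\dots,y_{t+1}\}$. If $s'<t$, our supposition holds for the next stage. If $s'=t$, then $m(T)=y_{t+1}$ and $\Phi(y_{t+1})\le\gamma(T)$. □

**Theorem 1.** *For an integer realization $(q;w)$, the* IsHomogeneous *problem can be solved in $O(n^2)$ time. When the answer is yes, the minimum integer realization is obtained as well.*

*Proof.* Renumber the players so that $w_1\ge\dots\ge w_n$. Run Procedure Scheme for $(q;w)$, always choosing initial segments as tops. Each top is found by binary search in the prefix sums of $w$, and of each $A_s$ we store only the weight. With a heap for step 3, this takes $O(n\log n)$ time.

We claim that $\Gamma$ is homogeneous iff it is the game of the resulting scheme. One direction is Lemma 2. For the other, let $(\kappa;v)$ be a homogeneous realization, and suppose that $i<j$ and $v_i<v_j$. Replacing $j$ by $i$ preserves winning, because of $w$. Replacing $i$ by $j$ does too, because of $v$. So $i$ and $j$ are symmetric, and exchanging $v_i$ and $v_j$ gives another homogeneous realization. We may thus assume that $v_1\ge\dots\ge v_n$. Our run is then also a run for $(\kappa;v)$, and Lemma 5 proves the claim.

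Compute $m$ in $O(n)$ operations, using suffix sums of the $M_s$. Reject as soon as some $m_i>w_i$. This is correct by Lemma 4, and it keeps all numbers within $O(b+\log n)$ bits.

It remains to test (2). Run the sweep for $\gamma=w$ and for $\gamma=-w$, with single blocks as stages, and multiply by one factor $g_{\{i\}}$ at a time. Such a factor has only two finite values, so the product is obtained by merging two sorted lists in $O(n)$ time. □

### 3.2 Recognizing homogeneous games in subquadratic time

We speed up the sweep by means of the following problem.

> Name: MinConv
> Input: Sequences $a_0,\dots,a_{\ell-1}$ and $a'_0,\dots,a'_{\ell-1}$ of $b$-bit integers.
> Output: The numbers $\min_{i+j=k}(a_i+a'_j)$ for $0\le k<\ell$.

Infinite entries can be simulated by large integers. Throughout this subsection, $\alpha\in[1,2]$ and $\theta\ge0$ are constants such that MinConv can be solved deterministically in time $\tilde O(\ell^\alpha b^\theta)$.

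We use one external result, due to Chan [5, Theorem A.1], who derandomized a reduction of Cygan *et al.* [6]. In our setting it reads as follows. *Given $r$ items with positive integer sizes and positive $b$-bit profits, the optimal 0/1 knapsack profits for all capacities $0,\dots,C$ can be computed deterministically in time $\tilde O(r+C^\alpha b^\theta)$.*

This does not apply directly to (2), because the sets $Y_s$ are sparse and unevenly spaced. We will cut them into arithmetic progressions.

Let $\mu_1>\dots>\mu_d$ be the distinct values among $M_2,\dots,M_{t+1}$, and let $\mu_k$ occur $c_k$ times. Put $c_k=0$ for $k>d$. With $s_1=1$ and $s_{k+1}=s_k+c_k$, we have $M_s=\mu_k$ for $s_k<s\le s_{k+1}$. Define

$$I_k=B_{s_k}\cup\dots\cup B_{s_{k+1}-1},\qquad D=2\lceil\log_2n\rceil+2,\qquad \nu_k=1+c_k+\dots+c_{k+2D}.$$

Since $\sum_kc_k=t\le n$, we have $\sum_{k\le d}\nu_k=O(n\log n)$.

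**Lemma 7.** *(a) The sets $I_1,\dots,I_d$ are stages, and they partition $N\setminus B_{t+1}$.*

*(b) For $h\le j\le d$, every element of $X_{s_h}$ that is at most $c_j\mu_j$ is a multiple of $\mu_j$.*

*(c) For $j\le d$, we have $\sum_{j+D\le h\le d}c_h\mu_h<\mu_j$.*

*Proof.* (a) The sets form a partition because $s_{d+1}=t+1$. The weights in $B_{s_k}$ lie in $X_{s_k}$. If $s_k<s<s_{k+1}$, then $M_s=M_{s+1}$, so $B_s$ is a single player. Its weight is $\mu_k=M_{s_k+1}\in X_{s_k}$.

(b) We have $X_{s_h}\subseteq X_{s_j}$, and the smallest elements of $X_{s_j}$ are $0,\mu_j,\dots,c_j\mu_j$.

(c) Let $k\le d-2$ and $s=s_{k+1}$. The number $\mu_k=M_s$ lies in $X_s$ and exceeds $M_{s+1}$. Hence $\mu_k\ge M_{s+1}+M_{s+2}\ge2\mu_{k+2}$. It follows that $\mu_h\le\mu_j/(2n)$ for $h\ge j+D$, while $\sum_hc_h\le n$. □

For the next two lemmas fix $k$, and write $I=I_k$, $Y=Y_{s_k}$, $\tau=\tau_{s_k}$ and $\nu=\nu_k$. The set $Y\setminus\{0\}$ is the union of the consecutive progressions

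$$Q_j=\Bigl\{\sum_{k\le h<j}c_h\mu_h+a\mu_j:\ 1\le a\le c_j\Bigr\},\qquad k\le j\le d.$$

Put $Q_j=\emptyset$ for $j>d$. For $k\le j\le d$, Lemma 7(c) gives

$$\{z\in Y:z\le\tau-\mu_j\}\ \subseteq\ \{0\}\cup Q_k\cup\dots\cup Q_{j+D-1}.\tag{3}$$

When $j<k+D$, this set has at most $\nu$ elements. We store the finite values of a function $g$ in a balanced search tree, and denote their number by $|g|$.

**Lemma 8.** *Let $f,g$ be functions on $Y$ with $g(0)=0$. Then $f$ can be overwritten by $f\otimes g$ in time $\tilde O(|g|+\nu^\alpha b^\theta)$, changing at most $|g|+2D^2\nu$ entries.*

*Proof.* We generate candidate values from the old $f$, and write them afterwards. Consider the pairs $(x,y)\in Y^2$ with $x+y\le\tau$. Those with $y=0$ reproduce $f$ and need no work. Those with $x=0$ give at most $|g|$ candidates.

In every other pair both terms are at least $\mu_k$, so both are at most $\tau-\mu_k$. By (3) they lie in $Q_k\cup\dots\cup Q_{k+D-1}$. This leaves at most $D^2$ pairs of progressions. We treat $x\in Q_h$ and $y\in Q_j$ with $h\le j$; the case $h>j$ is symmetric. Recall that every sum $x+y\le\tau$ lies in $Y$.

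- *Case $c_j\mu_j<\mu_h$.* Two elements of $Q_j$ differ by less than the step of $Q_h$, so the sums $x+y$ are pairwise distinct. By (3), at most $\nu$ of them are at most $\tau-\mu_h$. For each $y$, at most one $x$ gives a sum in $(\tau-\mu_h,\tau]$. So there are at most $2\nu$ relevant pairs, and we list them directly.

- *Case $c_j\mu_j\ge\mu_h$.* As $\mu_h\in X_{s_h}$, Lemma 7(b) shows that $\mu_j$ divides $\mu_h$. Since $\mu_h/\mu_j\le c_j$, the sumset $Q_h+Q_j$ is a progression of step $\mu_j$ without gaps. By (3), at most $\nu$ of its terms are at most $\tau-\mu_h$. At most $c_j$ more lie in $(\tau-\mu_h,\tau]$. Translate $Q_h$ and $Q_j$ to start at zero, divide by $\mu_j$, and fill unused positions with $\infty$. The candidates are then given by one MinConv instance of length at most $2\nu$. □

The next proof treats heavy items by colour coding, as Bringmann [4] does for subset sum.

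**Lemma 9.** *The function $g_I$ has $\tilde O(|I|+\nu)$ finite values and can be computed in time $\tilde O(|I|+\nu^\alpha b^\theta)$.*

*Proof.* Among the indices $j\le d$ with $k\le j<k+D$, choose one maximizing $\sigma=c_j\mu_j$. By Lemma 7(c),

$$\tau\le D\sigma+\mu_k\le(D+1)\sigma.$$

Split $I$ into $J=\{i\in I:m_i\le\sigma\}$ and $J'=I\setminus J$.

a) *The players in $J$.* By Lemma 7(b), their weights are multiples of $\mu_j$. Put $G=\sum_i|\gamma_i|$. Give player $i$ the size $a_i=m_i/\mu_j$ and the profit $(2G+1)a_i-\gamma_i>0$. Apply Chan's theorem with $C=\lfloor\tau/\mu_j\rfloor\le(D+1)\nu$.

If some subset has size exactly $z$, the optimum for capacity $z$ is $(2G+1)z-g_J(z\mu_j)$, which is at least $(2G+1)z-G$. Otherwise the optimum is smaller than this bound. So we can read off $g_J$, and $|g_J|\le C+1$.

b) *The players in $J'$.* A set $T\subseteq J'$ with $m(T)\le\tau$ has at most $D$ players. Regard them as numbers in $\{1,\dots,n\}$. The product of their pairwise differences has absolute value at most $n^{D^2}$, so it has fewer than $D^3$ prime divisors. Hence the players of $T$ are distinct modulo one of the first $D^3$ primes.

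For each such prime $p$ and each residue $a$, let $g_{p,a}(z)$ be the least cost of a set of weight $z$ that consists of at most one player $i\in J'$ with $i\equiv a\pmod p$. Then

$$g_{J'}=\min_p\ g_{p,0}\otimes\dots\otimes g_{p,p-1}.$$

Indeed, every finite value on the right is the cost of a subset of $J'$ of the correct weight, and every $T$ as above is counted for some $p$.

Finally, $g_I=g_J\otimes g_{J'}$. Altogether we apply Lemma 8 polylogarithmically many times, and all the functions involved have $\tilde O(|I|+\nu)$ finite values. □

**Theorem 2.** *Let $1\le\alpha\le2$ and $\theta\ge0$. If* MinConv *can be solved deterministically in time $\tilde O(\ell^\alpha b^\theta)$, then the* IsHomogeneous *problem for an integer realization can be solved deterministically in time $\tilde O(n^\alpha b^\theta)$. When the answer is yes, the minimum integer realization is obtained as well.*

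*Proof.* Proceed as in Theorem 1, but run the two sweeps with the stages $I_1,\dots,I_d$. By Lemmas 8 and 9 they take time

$$\sum_{k\le d}\tilde O\bigl(|I_k|+\nu_k^\alpha b^\theta\bigr)\ \le\ \tilde O\Bigl(n+\bigl(\textstyle\sum_{k\le d}\nu_k\bigr)^\alpha b^\theta\Bigr)=\tilde O(n^\alpha b^\theta).$$

All other steps take $O(n\log n)$ time. □

The first truly subquadratic algorithm for MinConv is in [2]. Zhou [17, Lemma 3.9] gives the deterministic exponent $1.834$ for integer MinConv, derived from an algorithm for real inputs. The following is our only statement that depends on these two preprints.

**Corollary 1.** *The* IsHomogeneous *problem for an integer realization can be solved deterministically in time $O(n^{1.84})\,b^{O(1)}$.*

### 3.3 A reduction from knapsack

We now show that a knapsack computation cannot be avoided.

> Name: Knapsack
> Input: A capacity $C\ge1$, a bound $\Pi\ge0$, and $r\ge1$ items with sizes $1\le a_i\le C$ and profits $0\le p_i\le\Pi$, all integers.
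> Question: Is there a set $T$ of items with $a(T)\le C$ and $p(T)>\Pi$?

The upper bounds on $a_i$ and $p_i$ lose no generality. Oversized items can be deleted, and a remaining item with $p_i>\Pi$ settles the question.

**Theorem 3.** *From an instance of* Knapsack *one can construct, with $O(r+C)$ operations, an integer realization of a game with $r+C$ players that is homogeneous iff the answer is no. Its weights are polynomially bounded in $r$, $C$ and $\Pi$.*

*Proof.* The players are the items together with $C$ *units*, each of size 1 and profit 0. Put

$$E=1+\Pi+p(N),\qquad w_i=Ea_i+p_i,\qquad q=w(N)-EC-\Pi>0.$$

Call $T$ *dispensable* if $N\setminus T$ wins. This happens iff $a(T)<C$, or $a(T)=C$ and $p(T)\le\Pi$. The minimal winning coalitions are the complements of the maximal dispensable sets.

- Suppose that the answer is no. Then $T$ is dispensable iff $a(T)\le C$. A set with $a(T)<C$ misses some unit, so maximal dispensable sets have size exactly $C$. Thus $(a(N)-C;a)$ is a homogeneous realization.

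- Suppose that the answer is yes. Padding a solution with units gives a set $T^*$ with $a(T^*)=C$ that is not dispensable. Assume that $(\kappa;v)$ is a homogeneous realization. Such realizations form a convex set and the units are symmetric, so by averaging we may give all units the same weight $\eta$. Every dispensable set with $a(T)=C$ is maximal, so it has $v$-weight $v(N)-\kappa$. For the set of all units this gives $C\eta=v(N)-\kappa$. For item $i$ together with $C-a_i$ units it gives $v_i=a_i\eta$. Hence $v(T^*)=C\eta=v(N)-\kappa$, and $T^*$ is dispensable, a contradiction. □

Thus any exponent in $n$ for IsHomogeneous is also an exponent in $r+C$ for Knapsack. Moreover, Knapsack is NP-complete when $C$ is written in binary, and all units have the same weight. This gives the following.

**Corollary 2.** *The* IsHomogeneous *problem is* co-NP*-hard when the input lists the distinct weights with their multiplicities in binary.*

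## 4 Succinct representations

In this section we assume only that we can *query* whether a given coalition wins. No order of the players is supplied.

**Theorem 4.** *Given query access to a homogeneous game, its scheme and its minimum integer realization can be computed deterministically in polynomial time with at most $4n^2$ queries. For $n\ge3$, every deterministic algorithm for this task needs at least $\binom n2$ queries in the worst case.*

*Proof.* Let $(\kappa;v)$ be an unknown homogeneous realization. By Lemmas 4 and 5, it suffices to find the tops requested by Procedure Scheme. The set $R$ only shrinks from one request $(P,R)$ to the next.

Throughout the run we keep a list of *ranked* players of the current $R$, sorted by $v$ and initially empty. We also remember every comparison made. A request is served in two steps.

a) Start with $Z=R$. Examine first the unranked players, and then the ranked ones from lightest to heaviest. Delete the examined player from $Z$ whenever $P\cup Z$ still wins without that player.

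At the end $Z$ is nonempty and none of its players can be removed. The players of $P$ are at least as heavy, so $P\cup Z$ is minimal winning and $v(P\cup Z)=\kappa$.

Moreover, $v_j\le v_i$ for every ranked $j\in R\setminus Z$ and every $i\in Z$. This is clear if $i$ was examined after $j$. Otherwise, when $j$ was examined, the current coalition could spare $j$ but not $i$, so $v_j<v_i$.

b) Since $v(P\cup Z)=\kappa$, for $i\in Z$ and $j\in R\setminus Z$ we have

$$v_j\ge v_i\iff P\cup(Z\setminus\{i\})\cup\{j\}\text{ wins}.$$

Decide this for all $i\in Z$ and all unranked $j\in R\setminus Z$, querying only ordered pairs not compared before. If the inequality never holds, then $Z$ is a top and we return it.

Otherwise take an unranked $j\in R\setminus Z$ with $v_j\ge v_i$ for some $i\in Z$. By a), player $j$ is at least as heavy as every ranked player outside $Z$. It has also been compared with every player in $Z$. We can therefore insert $j$ in the ranked list, and we return to a).

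Each execution of a) leads to a top or to a newly ranked player. So there are at most $3n$ executions, with at most $n$ queries each. Step b) makes at most $n(n-1)$ queries in the whole run, and the procedure makes at most $n$ more. The total is at most $4n^2$. The canonical weights have at most $n$ bits, by Lemma 3(b), so the time is polynomial.

The lower bound is a standard hiding argument. Consider the homogeneous game $(n-1;1,\dots,1)$. For a pair $\{i,j\}$, give weight 1 to $i$ and $j$, weight 2 to the others, and take quota $2n-4$. This realization is homogeneous, and its game differs from the first one only on $N\setminus\{i,j\}$. On the first game, an algorithm must therefore query all $\binom n2$ such coalitions. □

Recall that a game is *proper* if no two complementary coalitions both win, *strong* if no two both lose, and *decisive* if it is proper and strong. For general integer realizations, testing each of these properties is co-NP-complete [8].

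**Corollary 3.** *For homogeneous games, given in any form that allows queries to be answered in polynomial time,* IsProper, IsStrong *and* IsDecisive *can be solved in polynomial time.*

*Proof.* Compute $(\lambda;m)$. By Lemma 3(b), every integer from $0$ to $m(N)$ is the weight of a coalition. So the game is proper iff $m(N)\le2\lambda-1$, and strong iff $m(N)\ge2\lambda-1$. □

Without the promise of homogeneity, the candidate game still has to be verified. Our last result shows that this is hard as soon as there are two systems of weights. The reduction is in the spirit of Deĭneko and Woeginger [7].

**Theorem 5.** *The* IsHomogeneous *problem belongs to* co-NP *for every form that allows queries to be answered in polynomial time. It is* co-NP*-complete for intersections of two weighted games given by integer realizations, and for games given by a Boolean formula for $W$.*

*Proof.* Run the algorithm of Theorem 4. If it fails to return a scheme within its time bound, the game is not homogeneous. Otherwise the game is homogeneous iff it is realized by $(\lambda;m)$, and one coalition certifies the contrary.

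For hardness we reduce from Partition. Let $x_1,\dots,x_k$ be positive integers with sum $2s$, and append $x_{k+1}=\dots=x_{2k}=0$. Put $E=2s+1$ and intersect the games

$$(kE+s;\ E+x_1,\dots,E+x_{2k})\quad\text{and}\quad(kE-s;\ E-x_1,\dots,E-x_{2k}).$$

A coalition $S$ wins iff $|S|>k$, or $|S|=k$ and $x(S)=s$.

If there is no partition, the game is $(k+1;1,\dots,1)$, which is homogeneous. If there is one, padding it with zeros gives two complementary winning coalitions. At the same time, $\{1,\dots,k\}$ and its complement both lose. A realization $(\kappa;v)$ would then satisfy $2\kappa\le v(N)<2\kappa$, so the game is not even weighted.

Finally, iterated addition and comparison have formulas that can be constructed in polynomial time. The hardness therefore carries over to formulas. □

## 5 Conclusions

We have placed the homogeneity problem for integer realizations between two standard problems. It is at least as hard as 0/1 knapsack with linear capacity, and it can be solved with any exponent available for $(\min,+)$-convolution. We have also determined, up to a constant factor, the number of queries that a deterministic algorithm needs to identify a homogeneous game.

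Two questions remain. By Theorem 3 and the reductions in [6], an exponent $\delta\ge1$ for IsHomogeneous gives the exponent $1+\delta/2$ for MinConv, and we do not know whether the two optimal exponents coincide. We also do not know the best constant in Theorem 4, which lies between $1/2$ and $4$.
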